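\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{The limit law of macroscopic states and long-range frustration
in minimal vertex-covers of random graphs with large mean degree}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The zero-temperature first-step replica-symmetry-broken (1RSB) cavity theory
postulates macroscopic states that have Poisson distributed energies and no
internal long-range frustration. We prove this picture for the minimal
vertex-cover problem on the unperturbed random graph $G(N,c/N)$, for every
sufficiently large fixed $c$. The states within a bounded energy of the optimum,
together with their frozen patterns, converge in law as $N\to\infty$. The number
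$K$ of states of exactly minimal energy has the limit law
$\PP(K=k)=(1-e^{-y})^k/(ky)$, where $y$ is the optimal re-weighting parameter.
The long-range frustration order parameter of the set of all minimal covers
converges to an explicit function of $K$, positive precisely when $K\ge2$.
Nevertheless a single state contains almost all the minimal covers, so the
zero-temperature overlap is trivial.
\end{abstract}

\maketitle

The cavity theory of finite-connectivity spin-glasses at zero temperature
\cite{MP} starts from a hypothesis about the energy landscape. Low-energy
configurations group into macroscopic states, whose energies form a Poisson
process of density proportional to $e^{yE}$. Inside one state, distant vertices
respond independently to a perturbation. For the minimal vertex-cover problem
this hypothesis leads to the first-step replica-symmetry-broken (1RSB) solution
of Ref.~\cite{WZ}.

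The independence assumption was questioned by Zhou \cite{Zhou}. He called an
unfrozen vertex type-I if fixing its spin freezes a finite fraction of the other
unfrozen vertices, and he named this effect long-range frustration. Zhou, Ma and
Zhou \cite{ZMZ} asked whether it survives inside the states of the 1RSB
solution. For vertex-covers, their population dynamics showed that it does at
mean degrees $c=5$ and $c=10$. They suggested that this holds generally for
$c>e$.

Rigorous work has mostly concerned extensive quantities. On random $d$-regular
graphs the 1RSB ground-state energy was proved for large $d$ by Ding, Sly and Sun
\cite{DSS}, who also showed that its fluctuations are bounded. Cs\'oka and
Harangi \cite{CH} extended the formula to all $d\ge20$ and identified the local
limit of the frozen pattern of one optimal configuration. The M\'ezard--Parisi
formula for the free energy is now known for a class of diluted models
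\cite{Pan,OAI}. For regular NAE-SAT with long clauses, Nam, Sly and Sohn
\cite{NSS} showed that boundedly many clusters carry most solutions in the
condensed regime. These results do not give the law of the lowest states of a
Poissonian graph. Long-range frustration depends on that law, because a single
extra edge can make or break an exact tie between two states.

Here we determine this law for all large $c$. The cavity hypothesis turns out to
be exactly true, and no residual long-range frustration remains inside a state.
Frustration does occur between tied states, and we compute its distribution. We
also confirm in this model the prediction of Krzakala and Martin \cite{KM} that
entropy fluctuations hide such ties from the overlap. The proof rests on the fact
that adding a vertex hardly changes the law of the graph. We first turn the
perturbation-percolation analysis of Ref.~\cite{ZMZ} into an inequality for the
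true states. We then use added vertices of large degree to move the energies of
different states independently, which forces Poisson statistics.

\medskip
{\em The minimal vertex-cover}.---Let $G=G_N$ have $N$ vertices, each pair being
joined independently with probability $c/N$. The uncovered vertices
($\sigma_i=+1$) of a cover form an independent set $I$, and the energy is $N-|I|$.
We write $\alpha(G)$ for the largest $|I|$, and $E_{\min}=N-\alpha(G)$. Throughout,
\[
a=\frac{2\ln c}{c},\qquad \beta=\frac32\ln c .
\]
The constant $\eta>0$ is small and absolute, and $c$ is large in terms of $\eta$.
Constants hidden in $O(\eta)$ are absolute. Limits $N\to\infty$ are taken at fixed
$c$.

Call an independent set {\em large} if $|I|\ge(1-\eta^2)aN$. With probability
tending to one, $|I\cap I'|>aN/2$ is an equivalence relation on large sets
(Lemma~\ref{geom}). Its classes $\gamma$ are the {\em macroscopic states}. Let
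$\alpha_\gamma$ be the largest size of a member of $\gamma$, and call the members
of this size {\em optimal}. The energy of the state is
$E_\gamma=N-\alpha_\gamma$. The {\em status} of a vertex in $\gamma$ is $+$
(positively frozen) if it lies in all optimal members, $-$ (negatively frozen) if
it lies in none, and $*$ (unfrozen) otherwise. The sets of vertices of status $+$
and $*$ are denoted by $A_\gamma$ and $U_\gamma$.

We recall the 1RSB solution \cite{WZ}. Take $y>0$ and a law $\mu$ on $[0,1]$. Let
$d$ be Poisson of mean $c$ and let $\pi_1,\pi_2,\dots$ have law $\mu$, all
independently. Put
\[
P_0=\prod_{j\le d}(1-\pi_j),\qquad
P_1=\sum_{j\le d}\pi_j\prod_{k\le d,\,k\ne j}(1-\pi_k),\qquad
z=1+(e^y-1)P_0 .
\]
The {\em survey} of a vertex and the 1RSB functional are
\begin{gather}
(\pi^+,\pi^*,\pi^-)=(e^yP_0,\;P_1,\;1-P_0-P_1)/z, \label{survey}\\
\Phi(y,\mu)=\frac1y\,\E\ln z-\frac{c}{2y}\,\E\ln\bigl[1-(1-e^{-y})\pi_1\pi_2\bigr].
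\end{gather}
We call $(y,\mu)$ {\em admissible} if $\pi^+$ has law $\mu$, the mean $p=\E\pi_1$
lies in $[(1-\eta)a,a]$, and $\E\pi_1^2\le\eta a$. Finally, let
$\mathcal I(y,\mu)=\E[\pi^++\pi^*/2]$.

\begin{theorem}\label{main}
There is $c_0$ such that the following holds for every fixed $c\ge c_0$. Exactly
one admissible pair $(y,\mu)$ satisfies $\mathcal I(y,\mu)=\inf\Phi$, the infimum
being over all pairs. As $N\to\infty$:

(i) $E_{\min}/N\to1-\Phi(y,\mu)=1-\inf\Phi$ in probability.

(ii) Fix $L$ and $m$. Record, for every state with $E_\gamma\le E_{\min}+L$, the
value $E_\gamma-E_{\min}$ and the statuses of the vertices $1,\dots,m$. This
collection converges in law to the corresponding part of the following system.
Take $\theta$ uniform on $[0,1]$. At each energy $j\in\mathbb Z$ place an
independent Poisson number of states of mean $e^{y(j-\theta)}$, and measure
energies from the lowest occupied level. Independently give each of the $m$
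vertices its own survey (\ref{survey}). Then draw all statuses independently
according to these surveys.

(iii) In these states, the size of the component of vertex $1$ in the induced
graph $G[U_\gamma]$ is bounded in probability. Fixing an unfrozen spin among the
optimal members of $\gamma$ changes no status outside its component.
\end{theorem}

Now consider the set of all minimal covers. Let $K_N$ be the number of states of
energy $E_{\min}$. Let $F_N$ be the fraction of vertices that have the same spin
in all minimal covers. Call any other vertex $i$ type-I if imposing
$\sigma_i=-1$ freezes more than $\sqrt N$ further vertices. Any diverging
threshold of order $o(N)$ gives the same result. The order parameter $R_N$ is the
proportion of type-I vertices among the unfrozen ones. Put
$f_k=\E[(\pi^+)^k+(\pi^-)^k]$.

\begin{theorem}\label{lrf}
Fix $c\ge c_0$ and let $(y,\mu)$ be as in Theorem~\ref{main}.

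(i) $(K_N,F_N,R_N)$ converges in law to $(K,f_K,r_K)$, where
\begin{equation}
\PP(K=k)=\frac{(1-e^{-y})^k}{k\,y},\qquad
r_k=\frac{\E[1-(\pi^+)^k-(1-\pi^+)^k]}{1-f_k}\qquad(k\ge1). \label{law}
\end{equation}
Here $r_1=0$, and $r_k>0$ for $k\ge2$.

(ii) The largest proportion of the minimal covers that belong to one state tends
to $1$ in probability. Under the uniform measure on minimal covers,
$N^{-2}\sum_{i,j}|\Cov(\sigma_i,\sigma_j)|\to0$ in probability. In particular the
variance of the overlap of two such covers, given $G$, tends to zero.
\end{theorem}

We use two known facts about $\alpha(G_N)$. First, $\alpha(G_N)/N$ converges in
probability to a constant $\alpha_\infty$ \cite{BGT}. Second \cite{Frieze},
\begin{equation}
\alpha_\infty=\frac2c\bigl(\ln c-\ln\ln c-\ln2+1+o_c(1)\bigr), \label{frieze}
\end{equation}
where $o_c(1)\to0$ as $c\to\infty$.

\medskip
{\em Macroscopic states}.---We begin with first-moment estimates. Part (b) below
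is the overlap gap of Refs.~\cite{CE,GS}.

\begin{lemma}\label{geom}
With probability tending to one:

(a) $(1-\eta^3)aN\le\alpha(G)\le aN$.

(b) Two large sets share either fewer than $\eta aN$ or more than $(1-\eta)aN$
vertices.

(c) There are no sets $X\subset Y$ with $(1-2\eta)aN\le|X|\le(1-\eta)aN$ and
$|X|+|Y|\ge2(1-\eta^2)aN$ such that no vertex of $X$ has a neighbor in $Y$.

(d) The sum of $e^{\beta(|I|-\alpha(G))}$ over large sets with
$|I|\le(1-\eta^2/3)aN$ is $o(1)$.
\end{lemma}

\begin{proof}
Part (a) follows from (\ref{frieze}). Measure sizes in units of $aN$ and
logarithms of expectations in units of $aN\ln c$. Choosing up to three disjoint
sets of total size $s\le2$ contributes at most $s+o_c(1)$. Requiring that
$r(aN)^2$ given pairs be non-edges contributes at most $-2r$.

For (b), take sizes $s,s'\in[1-\eta^2,1]$ and intersection $t\in[\eta,1-\eta]$.
The exponent is $s(1-s)+s'(1-s')-t(1-t)\le2\eta^2-\eta(1-\eta)$. For (c), let $X$
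have size $1-t$ and shrink $Y\setminus X$ to size $2(t-\eta^2)$. The exponent is
$t(1-t)-2(t-\eta^2)(1-2t)\le-\eta+O(\eta^2)$. For (d), by (a), sets of size $s$
have exponent at most
$s(1-s)+\frac32(s-1+\eta^3)\le-\eta^2/6+\frac32\eta^3$. All three bounds stay
negative after $o_c(1)$ is added. There are only polynomially many choices of
sizes, so Markov's inequality applies.
\end{proof}

We work on this event. By (a) and (b) the states are well defined. Call $\gamma$
{\em low} if $\alpha_\gamma\ge(1-\eta^2/2)aN$, and put
\[
\alpha_\gamma(S)=\max_{I\in\gamma}|I\setminus S| .
\]
If $\gamma$ is low and $|S|=o(N)$, this is the largest size of a member of
$\gamma$ that avoids $S$. The next proof adapts Hajnal's argument on
intersections of maximum independent sets \cite{Hajnal}.

\begin{lemma}\label{core}
Fix $k$ and let $N$ be large. For every low state $\gamma$ and every set $T$ of at
most $k$ vertices, at least $(1-\eta)aN$ vertices $i$ satisfy
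$\alpha_\gamma(S\cup\{i\})=\alpha_\gamma(S)-1$ for all $S\subset T$. In particular
$|A_\gamma|\ge(1-\eta)aN$.
\end{lemma}

\begin{proof}
For each $S\subset T$ in turn, starting with $S=\emptyset$, list all members of
$\gamma$ that avoid $S$ and have size $\alpha_\gamma(S)$. Let $X$ and $Y$ be the
intersection and the union of the sets listed so far. No vertex of $X$ has a
neighbor in $Y$. It suffices to show that $|X|$ never falls below $(1-\eta)aN$.

Suppose it has not yet done so, and list the next set $I$. Then $|X|+|Y|$ changes
by $|I|-|J|$, where $J=X\cup(I\cap Y)$. The set $J$ is independent. It contains
$X$, so it belongs to $\gamma$ if it is large. Hence
$|J|\le\alpha_\gamma\le|I|+k$. Unless $I$ is the first set listed for its $S$, the
set $J$ also avoids $S$, and then $|J|\le|I|$. So after this step
$|X|+|Y|\ge2\alpha_\gamma-k2^k$. By (a) and (b), one step removes at most
$\eta aN$ vertices from $X$. A first fall below $(1-\eta)aN$ would therefore
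contradict (c).
\end{proof}

Add to $G_N$ a vertex $u$ whose neighbor set $\partial u$ consists of $d$ uniformly
chosen vertices, and relabel at random. For fixed $d$, the density of the result
with respect to $G(N+1,c/N)$ is the number of vertices of degree $d$ divided by
its mean. This tends to $1$ in $L^1$, so the new graph is within $o(1)$ of
$G_{N+1}$ in total variation. The same argument applies when a fixed path is
planted or attached. If $d$ is Poisson of mean $c$, then $u$ is moreover
asymptotically a uniform vertex of $G_{N+1}$.

The map $I\mapsto I\setminus\{u\}$ identifies the low states of the two graphs.
The only exceptions lie within $O(1)$ of the cutoff, and by (d) they play no role
below. For bounded sets $S$ of old vertices, the new graph has
\begin{equation}
\alpha'_\gamma(S)=\max\{\alpha_\gamma(S),\,1+\alpha_\gamma(S\cup\partial u)\},
\qquad \alpha'_\gamma(S\cup\{u\})=\alpha_\gamma(S). \label{cav}
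\end{equation}

\begin{lemma}\label{tight}
$Z=\sum_\gamma e^{\beta(\alpha_\gamma-\alpha(G))}$ is bounded in probability.
\end{lemma}

\begin{proof}
Let $w_\gamma\propto e^{\beta\alpha_\gamma}$ be the normalized weights, and put
$D_N(\epsilon)=\E\sum_\gamma w_\gamma1\{w_\gamma\le\epsilon\}$. By (d), only low
states matter. Add $u$ with Poisson degree, and let
$g_\gamma=\alpha'_\gamma-\alpha_\gamma=1\{u\in A'_\gamma\}$. The new weights satisfy
\[
w'_\gamma\le e^\beta w_\gamma,\qquad
w'_\gamma g_\gamma\ge e^\beta w_\gamma g_\gamma
\Bigl(1-e^\beta\sum_{\gamma'}w_{\gamma'}g_{\gamma'}\Bigr).
\]
We have $g_\gamma=1$ if $\partial u$ misses a given optimal member of $\gamma$, and
only if it misses $A_\gamma$. For $\gamma\ne\gamma'$, Lemma~\ref{core} and (b) give
$|A_\gamma\cup A_{\gamma'}|\ge(2-3\eta)aN$. So given $G$, and up to $o(1)$, we have
$\E g_\gamma\ge c^{-2}$ and $\E g_\gamma g_{\gamma'}\le c^{-4+6\eta}$. On the other
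hand, $u$ is a uniform vertex of the new graph and $|A'_\gamma|\le a(N+1)$.
Bounding $\E\sum_\gamma w'_\gamma g_\gamma1\{w_\gamma\le\epsilon\}$ from both sides
gives
\[
(c^{-1/2}-c^{-1+6\eta}-c^3\epsilon)\,D_N(\epsilon)\le a\,D_{N+1}(e^\beta\epsilon)+o(1).
\]
Since $c^{-1/2}-c^{-1+6\eta}>a$, it follows that
$\lim_{\epsilon\to0}\limsup_ND_N(\epsilon)=0$. The largest weight is $1/Z$, so
$\PP(Z\ge1/\epsilon)\le D_N(\epsilon)+o(1)$.
\end{proof}

We can now pass to a limit. Draw independent uniform vertices $i_1,i_2,\dots$, and
call their indices {\em columns}. Encode a state by the function
\[
h_\gamma(S)=\alpha_\gamma(\{i_j:j\in S\})-\alpha(G)
\]
of finite sets $S\subset\mathbb N$. Its {\em height} is
$h_\gamma=h_\gamma(\emptyset)$, and its {\em pattern} is
$x_\gamma(j)=h_\gamma-h_\gamma(\{j\})\in\{0,1\}$. In the product topology, the
possible functions of height at least $-L$ form a compact open set. By
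Lemma~\ref{tight}, the point processes $\omega_N=\{h_\gamma(\cdot)\}$ are therefore
tight. Let $\omega$ be a limit in law along a subsequence. We shall show that it
does not depend on the subsequence.

The top height of $\omega$ is $0$, the sum $Z=\sum_\gamma e^{\beta h_\gamma}$ is
finite, and the columns are exchangeable. Adding isolated vertices shows that
shifting the subsequence by a constant does not change the limit. By (\ref{cav}),
the law of $\omega$ is therefore preserved by the following continuous operations.
\begin{itemize}
\item $C_d$: replace each $h(S)$ by $\max\{h(S),1+h(S\cup\{1,\dots,d\})\}$, delete
the first $d$ columns, and shift all functions so that the top height is $0$.
\item $C$: do the same with $d$ Poisson of mean $c$, and keep the new vertex as the
first column, using the second identity in (\ref{cav}).
\end{itemize}

List the states by decreasing height, breaking ties at random. The columns remain
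exchangeable, so by de Finetti's theorem the following frequencies exist. Let
$p_\gamma$ be the frequency of columns with $x_\gamma(j)=1$, and $q_{\gamma\gamma'}$
that of columns with $x_\gamma(j)=x_{\gamma'}(j)=1$. At finite $N$ the columns are
independent samples of vertices, so Lemmas~\ref{geom} and \ref{core} give
\begin{equation}
(1-\eta)a\le p_\gamma\le a,\qquad q_{\gamma\gamma'}\le\eta a\quad(\gamma\ne\gamma').
\label{freq}
\end{equation}

\medskip
{\em Percolation analysis}.---Call column $j$ {\em solid} in $\gamma$ if
$h_\gamma(S)-h_\gamma(S\cup\{j\})=1$ for all $S\not\ni j$. Call it {\em void} if
this difference is always $0$, and {\em sensitive} otherwise. A sensitive column
is a vertex that feels the fixing of finitely many randomly chosen spins. The two
inequalities in the next proof correspond to the equations for $\tilde\pi^*$ and
$\tilde\pi^0$ in Ref.~\cite{ZMZ}.

\begin{lemma}\label{pure}
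Almost surely no state of $\omega$ has a sensitive column. Thus
$h_\gamma(S)=h_\gamma-\sum_{j\in S}x_\gamma(j)$.
\end{lemma}

\begin{proof}
Draw $\gamma$ with probability $e^{\beta h_\gamma}/Z$. By Lemma~\ref{core}, the
columns that pass the test of solidity for all $S\subset\{1,\dots,k\}$ have
frequency at least $(1-\eta)a$. By exchangeability, the mean frequency of those
that pass but are not solid equals the probability that column $1$ passes for all
$S\subset\{2,\dots,k+1\}$ and is not solid. This tends to $0$ as $k\to\infty$. So
solid columns have frequency at least $(1-\eta)a$.

For $s=0,1$, let $\delta_s$ be the probability that column $1$ is sensitive and
$x_\gamma(1)=s$. We evaluate $\delta_s$ after applying $C$. The difference attached
to the new column is $1\{h_\gamma(S\cup\{1,\dots,d\})=h_\gamma(S)\}$. It is always
$0$ if one of the $d$ neighbors is solid, and always $1$ if they are all void. So
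the new column can be sensitive only if no neighbor is solid and some neighbor is
sensitive. If in addition its pattern value is $s=1$, then every neighbor has
$x_\gamma(j)=0$.

The operation multiplies the probability of drawing $\gamma$ by at most
$e^{\beta s}$. Given the frequencies, the numbers of neighbors of the various kinds
are independent Poisson variables. With $\kappa=c\,e^{-c(1-\eta)a}=c^{-1+2\eta}$ we
obtain
\[
\delta_0\le\kappa(\delta_0+\delta_1),\qquad \delta_1\le e^\beta\kappa\,\delta_0 .
\]
Since $\kappa+e^\beta\kappa^2<1$, both probabilities vanish. Every state is drawn
with positive probability, and the lemma follows.
\end{proof}

We may now regard $\omega$ as the set of points
$(h_\gamma,x_\gamma)\in\mathbb Z\times\{0,1\}^{\mathbb N}$. Before the final shift,
$C_d$ raises $h_\gamma$ by $g(x_\gamma)$, where $g(x)=\prod_{j\le d}(1-x(j))$.

\medskip
{\em The energy levels}.---For large $d$ these increments are rare, and two states
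almost never receive one together. Arguin and Aizenman \cite{AA} used high powers
of an overlap matrix to a similar end.

\begin{lemma}\label{free}
Almost surely all $p_\gamma$ have a common value $p$, and there are infinitely many
states. For every $t>0$, the law of $\omega$ is preserved if the heights receive
independent Poisson increments of mean $t$ and the top is shifted back to $0$.
\end{lemma}

\begin{proof}
Condition on the heights and on the de Finetti measure of the columns, so that the
columns are i.i.d. Apply $C_d$ a total of $M$ times. This raises $h_\gamma$ by a
binomial variable $k_\gamma$ with parameters $M$ and $(1-p_\gamma)^d$, and it
preserves all frequencies. Moreover
\begin{equation}
\E e^{\beta k_\gamma}\le\exp[e^\beta M(1-p_\gamma)^d]. \label{mgf}
\end{equation}

Fix rationals $r<r'<1$, and suppose that both classes $\{p_\gamma\le r\}$ and
$\{p_\gamma\ge r'\}$ are nonempty. Take $M=\lfloor(1-r')^{-d}\rfloor$ and let
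$d\to\infty$. By (\ref{mgf}) and $Z<\infty$, the top of the second class stays
bounded in probability. The top of the first class diverges. The difference of the
two tops has an invariant law, so this event has probability zero. Hence all
$p_\gamma$ are equal.

The value $p$ is preserved, so the invariance also holds given $p$. Take
$M=\lfloor t(1-p)^{-d}\rfloor$. By (\ref{freq}), the mean number of steps that raise
two given states together is $M(1-2p+q_{\gamma\gamma'})^d\to0$. So any finitely many
$k_\gamma$ converge to independent Poisson variables of mean $t$. They are
independent of the unused columns. By (\ref{mgf}), the probability that some state
below $-L'$ ends above $-L$ is at most
$e^{\beta L+te^\beta}\sum_{h_\gamma<-L'}e^{\beta h_\gamma}$. This tends to $0$ as
$L'\to\infty$, uniformly in $d$, so the invariance passes to the limit.

If the number of states were finite and at least two, the gap between the two
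highest would diverge as $t\to\infty$. If there were one state, invariance under
$C$ would give $p=e^{-cp}$, contrary to (\ref{freq}).
\end{proof}

For $y>0$ and a probability measure $\nu$ on patterns, let $\Pi(y,\nu)$ be the
process which, given a uniform $\theta\in[0,1]$, is Poisson with intensity
$e^{-y(j+\theta)}\nu(dx)$ at height $j\in\mathbb Z$. The next lemma is a lattice
version, with marks, of the theorem of Ruzmaikina and Aizenman \cite{RA}; see also
Refs.~\cite{AA,Shk}. We prove the form that we need, starting from their Poisson
approximation.

\begin{lemma}\label{poisson}
There is a random pair $(y,\nu)$ given which $\omega$ has the law of $\Pi(y,\nu)$
seen from its top.
\end{lemma}

\begin{proof}
{\em Step 1: a mixture of exponentials.} Let $\varphi_t(k)=e^{-t}t^k/k!$. Given
$\omega$, the intensity at height $j$ after the increments of Lemma~\ref{free} is
$\lambda_t(j)=\sum_\gamma\varphi_t(j-h_\gamma)\delta_{x_\gamma}$. Write $|\cdot|$ for
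total mass, and let $j_t$ be the largest $j$ with
$\sum_{i\ge j}|\lambda_t(i)|\ge1$. Each of the infinitely many states ends above
$t$ with probability tending to $1/2$. So $j_t\ge t$ for large $t$.

Put $V=e^{\beta+1}$. The mean number of states that reach a nonnegative height by a
jump of at least $Vt$ is at most
$Z\sum_{k\ge Vt}e^{\beta k}\varphi_t(k)\le Ze^{-t}$. With $k_\gamma=j_t-h_\gamma$,
define a measure on $[1,2V]\times\{0,1\}^{\mathbb N}$ by
\[
\rho_t=\sum_{\gamma:\;t\le k_\gamma\le2Vt}\varphi_t(k_\gamma)\,
\delta_{(k_\gamma/t,\;x_\gamma)} .
\]
For fixed $i\in\mathbb Z$ we have $\varphi_t(k+i)/\varphi_t(k)\sim(k/t)^{-i}$,
uniformly in $k\ge t$. Hence
\[
\lambda_t(j_t+i)=(1+o(1))\int v^{-i}\rho_t(dv,\cdot)+o(1).
\]
The case $i=1$ gives $|\rho_t|\le2V+o(1)$. So along a subsequence $\rho_t$ converges
in law to a random measure $\rho$. A given state lands at a given height with
probability $O(t^{-1/2})$. By Poisson approximation, the evolved process seen from
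$j_t$ converges, on bounded intervals of heights, to the process which given
$\rho$ is Poisson with intensity $\int v^{-i}\rho(dv,dx)$.

We check that no points escape upwards. When $j_t\ge t$, the mass
$|\lambda_t(j_t+i)|$ is nonincreasing in $i\ge1$, so it is at most $1/i$. Fix
$L<L'$. The mean number of pairs with one point above $j_t+L'$ and another at most
$L$ below it is then at most $(L+1)/(L'-L)$. By invariance, the gap between the two
highest points exceeds $L$ with a probability that does not depend on $t$ and tends
to $0$ as $L\to\infty$. So the top height minus $j_t$ is bounded above in
probability.

Given $\omega$, there is a point above $j_t+L'$ with probability at least
$1-\exp(-\sum_{i>L'}|\lambda_t(j_t+i)|)$. So this sum is also small in probability
for large $L'$. By the choice of $j_t$, almost surely $\rho\ne0$ and
$\int\sum_{i\ge1}v^{-i}d\rho\le1$. In particular $\rho$ gives no mass to $v=1$. Thus
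$\omega$ has the law of the limit process seen from its top.

{\em Step 2: a single exponential.} Evolve the limit process for a further time
$t$. Its intensity at height $j$ becomes $\int v^{-j}e^{t(v-1)}\rho(dv,dx)$. The
function $s(v)=(v-1)/\ln v$ is increasing. Choose the real number $b_t$ so that
\[
\rho^t=v^{\,ts(v)-b_t}\rho
\]
has mass one. The intensity is then $\int v^{-(j-b_t)}\rho^t(dv,dx)$.

Let $v_*$ be the largest $v$ in the support of $\rho$, and let $1<v_1<v_2<v_*$. For
large $t$ we have $b_t\ge ts(v_2)$, since otherwise the mass of $\rho^t$ on
$\{v>v_2\}$ would diverge. Dominated convergence then gives
$\int_{v\le v_1}\sum_{i\ge0}v^{-i}d\rho^t\to0$. So the part $v\le v_1$ contributes
negligibly to the heights above $b_t-L$, for any fixed $L$. Take a subsequential
limit in law of $v_*$, the fractional part of $b_t$, and the pattern marginal of
$\rho^t$. We find that $\omega$ is a mixture of Poisson processes of intensity
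$v_*^{-(j+\theta)}\nu(dx)$, each seen from its top.

{\em Step 3: the phase.} A further evolution for time $t$ replaces $\theta$ by
$\theta-ts(v_*)$, and only $\theta$ modulo $1$ matters. Average over $t\in[0,T]$
and let $T\to\infty$. This makes $\theta$ uniform given $(v_*,\nu)$. Put
$y=\ln v_*$.
\end{proof}

The pair $(y,\nu)$ can be read from the deep levels of $\omega$ by the law of large
numbers. It therefore inherits the invariances of $\omega$.

We shall often use the following {\em re-weighting rule}, an instance of the mapping
theorem for Poisson processes. Raise each point of $\Pi(y,\nu)$ by a bounded integer
function $\zeta$ of its pattern, and put $z=\int e^{y\zeta}d\nu$. The result is
Poisson with pattern law $e^{y\zeta}\nu/z$ and with intensity multiplied by $z$. Its
top has the law of $\lfloor\xi+y^{-1}\ln z-\theta\rfloor$, for a Gumbel variable
$\xi$ whose law depends only on $y$. As $\theta$ is uniform, the mean of the top
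rises by exactly $y^{-1}\ln z$, and the law of the heights seen from the top is
unchanged.

\medskip
{\em The surveys}.---The re-weighting rule turns invariance under $C$ into a cavity
equation for $\nu$, of the kind studied in Ref.~\cite{Pan13}. For large $c$ this
equation contracts correlations.

\begin{lemma}\label{product}
There is a random admissible pair $(y,\mu)$ such that $\nu$ is the product of
Bernoulli laws with parameters $\pi_1,\pi_2,\dots$, and these parameters are i.i.d.
with law $\mu$ given $(y,\mu)$.
\end{lemma}

\begin{proof}
Write $\langle\cdot\rangle$ for the average over independent patterns
$x^1,x^2,\dots$ drawn from $\nu$. Their frequencies equal $p$, and their overlaps
$q_{12}$ are at most $\eta a$. The operation $C$ preserves $y$ and $p$. It replaces
$\nu$ by the image $\nu'$ of $e^{yg}\nu/z$ under
$x\mapsto(g(x),x(d+1),x(d+2),\dots)$, where $z=1+(e^y-1)\langle g\rangle$. Thus
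$(y,p,\nu')$ has the law of $(y,p,\nu)$.

The columns of the array $(x^\ell(j))$ are i.i.d. given $y$ and their de Finetti
measure. Under this conditioning, $g(x^1)$ has mean $e^{-cp}$, and $g(x^1)g(x^2)$
has mean $e^{-2cp+cq_{12}}$.

We first bound $b=e^{y-cp}$. Condition on $(y,p)$ and put $Q=e^y\langle g\rangle$.
Then $\E Q=b$ and $\E Q^2\le b^2c^{2\eta}$, while invariance gives $p=\E[Q/z]$. By the
Cauchy--Schwarz inequality,
\begin{equation}
b\ge p\ge\E\frac{Q}{1+Q}\ge\frac{b}{1+bc^{2\eta}},\qquad\text{so}\qquad p\le b\le2p .
\label{b}
\end{equation}

Let $m_1$ be the average of $q_{12}$ over $x^2$, and $m_2$ its average over $x^1$.
Put $m_0=\langle q_{12}\rangle$ and $\bar q=q_{12}-m_1-m_2+m_0$. We write squared
covariances with four independent patterns and average over the columns. For every
finite $S\not\ni1$ this gives
\begin{align}
\E\,\Cov_\nu\Bigl(x(1),\prod_{j\in S}x(j)\Bigr)^2&=\E\langle\bar q\,q_{12}^{|S|}\rangle,
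\label{cov}\\
\E\,e^{2y}\Cov_\nu\bigl(g,x(d+1)\bigr)^2&=\E\,b^2\langle\bar q\,e^{cq_{12}}\rangle .
\nonumber
\end{align}
Since $g$ takes two values,
$\Cov_{\nu'}(x(1),x(2))=e^y\Cov_\nu(g,x(d+1))/z^2$. Using $z\ge1$, invariance, and
(\ref{cov}) with $|S|=1$, we get
\begin{equation}
\E\langle\bar q^2\rangle\le\E\,b^2\langle\bar q\,e^{cq_{12}}\rangle . \label{contr}
\end{equation}

In the last average we may replace $e^{cq_{12}}$ by
$e^{cq_{12}}-e^{cm_1}-e^{cm_2}+e^{cm_0}$, because $\bar q$ is centered in each
argument. By adding and subtracting $e^{c(m_1+m_2-m_0)}$, the modulus of this
expression is at most $c^{4\eta}(c|\bar q|+c^2|m_1-m_0||m_2-m_0|)$. Also, by
Cauchy--Schwarz,
\[
\langle(m_1-m_0)^2\rangle=\lim_n\frac1{n^2}\sum_{j,k\le n}
\langle x(j)\rangle\langle x(k)\rangle\Cov_\nu(x(j),x(k))
\le m_0\langle\bar q^2\rangle^{1/2}.
\]
So the right side of (\ref{contr}) is at most
$4a^2c^{1+4\eta}(1+c\eta a)\E\langle\bar q^2\rangle$. The prefactor is less than one,
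and therefore $\bar q=0$.

By (\ref{cov}), $\nu$ is a product measure. Its parameters are exchangeable jointly
with $y$. Hence they are i.i.d. given $y$ and their empirical law $\mu$. This law has
mean $p$ and second moment $m_0\le\eta a$. The operation $C$ preserves $\mu$, and the
first parameter of $\nu'$ is $e^yP_0/z$. So $\pi^+$ has law $\mu$ almost surely.
\end{proof}

We can now describe all three statuses. View $m$ given vertices as added to
$G_{N-m}$, each with a Poisson number of neighbors. Suppose that one of them has
$n$ neighbors with $x_\gamma(j)=1$. By Lemma~\ref{pure}, uncovering it changes the
best size in $\gamma$ by $1-n$. So its status is $+$, $*$ or $-$ according as
$n=0$, $n=1$ or $n\ge2$, and it raises the height only if $n=0$. These cases have
probabilities $P_0$, $P_1$ and $1-P_0-P_1$, and the re-weighting rule turns them
into (\ref{survey}). This proves Theorem~\ref{main}(ii) along the subsequence, with
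an admissible pair that may still be random.

\medskip
{\em The re-weighting parameter}.---We now show that this pair is determined by
$\alpha_\infty$. Let $\gamma$ be a state of energy $E_{\min}$. Call two adjacent
vertices of $U_\gamma$ {\em partners} if every optimal member of $\gamma$ contains
one of them.

An added vertex $u$ of status $*$ has exactly one neighbor with $x_\gamma(j)=1$. By
(\ref{cav}), this is the only neighbor that cannot be avoided together with $u$
without loss. It is uncovered in an optimal member exactly when $u$ is covered, so
it is the unique partner of $u$. Thus all but $o(N)$ vertices of $U_\gamma$ have a
unique partner. Any $o(N)$ vertices meet only $o(N)$ edges, so the partners match
$U_\gamma$ up to $o(N)$ vertices. Hence, in probability,
\[
\alpha(G)=|A_\gamma|+\tfrac12|U_\gamma|+o(N).
\]
We estimate the right side from $m$ sampled vertices, and let $N\to\infty$ and then
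$m\to\infty$. This gives $\mathcal I(y,\mu)=\alpha_\infty$ almost surely.

\begin{lemma}\label{unique}
Two admissible pairs with the same value of $\mathcal I$ are equal.
\end{lemma}

\begin{proof}
Primes refer to the second pair, and $\|\cdot\|$ is the $L^2$ norm. Use the same $d$
for both pairs, and couple $\pi_j$ with $\pi'_j$ so that $\Delta=\|\pi_j-\pi_j'\|$ is
minimal. Put
\[
W=e^{cp}P_0,\qquad Q=e^yP_0=bW,\qquad B=\|Q-Q'\|+\|P_0-P_0'\| .
\]
Then $\|W\|\le c^\eta$, and (\ref{b}) holds by the same proof.

Define $W(s)$ in the same way from $\pi_j(s)=(1-s)\pi_j+s\pi'_j$. Then
$\E W(s)W(t)=\exp[c\,\E\pi_1(s)\pi_1(t)]$. Differentiating in $s$ and $t$ gives
$\|\partial_sW(s)\|^2\le c^{1+2\eta}(1+c\eta a)\Delta^2$. So
$\|W-W'\|\le c^{1/2+O(\eta)}\Delta$. Since $|p-p'|\le\Delta$, we obtain
\begin{equation}
\|P_0-P_0'\|\le c^{-1+O(\eta)}\Delta,\qquad
\|Q-Q'\|\le c^\eta|b-b'|+c^{-1/2+O(\eta)}\Delta . \label{lip}
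\end{equation}
From $\pi^+=Q/(1+Q-P_0)$ we get $|\pi^+-\pi^{+\prime}|\le|Q-Q'|+|P_0-P_0'|$. By
minimality of the coupling, $\Delta\le B$. The identity $b=p+\E[\pi^+(Q-P_0)]$, with
$\|\pi^+\|\le\|Q\|\le2ac^\eta$, gives $|b-b'|\le|p-p'|+4ac^\eta B$. Inserting these
bounds in (\ref{lip}) yields
\begin{equation}
\Delta\le B\le2c^\eta|p-p'| . \label{B}
\end{equation}

Finally, since $d$ is Poisson,
\[
\E\pi^*=c\,\E\frac{\hat\pi P_0}{1+(Q-P_0)(1-\hat\pi)},
\]
where $\hat\pi$ is an independent variable of law $\mu$. The denominator is at least
one. Therefore
\[
|\E\pi^*-\E\pi^{*\prime}|\le
c\bigl[e^{-cp}\Delta+p'\|P_0-P_0'\|+\|P_0'\|(B+\|Q\|\Delta)\bigr]
\le c^{-1+O(\eta)}|p-p'| .
\]
As $\mathcal I=p+\E\pi^*/2$, equal values of $\mathcal I$ force $p=p'$. By (\ref{B}),
$\mu=\mu'$ and $y=y'$.
\end{proof}

So $(y,\mu)$ is deterministic and is the same for all subsequences. It remains to
show that $\alpha_\infty=\Phi(y,\mu)=\inf\Phi$.

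For the first equality we follow Ref.~\cite{ASS}. The graph $G(N+1,c/N)$ is obtained
from $G_N$ by adding a vertex. It is also obtained from $G_{N+1}$ by adding an
asymptotically Poisson number of random edges, of mean $c/2$. By Lemma~\ref{pure},
an edge between columns $1$ and $2$ lowers $h_\gamma$ by $x_\gamma(1)x_\gamma(2)$. Each
addition changes $\alpha(G)$ by at most one. So the re-weighting rule gives
$\E\alpha(G_{N+1})-\E\alpha(G_N)\to\Phi(y,\mu)$, and hence
$\alpha_\infty=\Phi(y,\mu)$.

The second equality follows from the Franz--Leone bound \cite{FL}, whose proof is
short at zero temperature. Take any pair $(\tilde y,\tilde\mu)$, and let $h_n$ be the
heights of the process $\Pi$ with parameter $\tilde y$. An {\em auxiliary site} draws
$\pi$ from $\tilde\mu$ and is occupied in each state $n$ independently with
probability $\pi$. A vertex is occupied if it lies in $I\subset\{1,\dots,N\}$. Place
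Poisson numbers of vertex--vertex, vertex--site and site--site links, with means
$tcN/2$, $(1-t)cN$ and $tcN/2$. Each end of a link is a uniform vertex or a fresh
site. Let $M_t$ be the maximum, over $n$ and $I$, of $h_n+|I|$ minus the number of
links with both ends occupied.

A new link lowers $M_t$ by one exactly when both its ends are occupied in every
maximizer. Let $r$ and $r'$ be the conditional probabilities that a uniform vertex
and a fresh site, respectively, are occupied in every maximizer. Then
$\frac{d}{dt}\E M_t=-\frac{cN}2\E(r-r')^2\le0$. By the re-weighting rule, the
inequality $\E M_1\le\E M_0$ reads
$\E\alpha(G_N)\le N\Phi(\tilde y,\tilde\mu)+o(N)$. This completes the proof of
Theorem~\ref{main}, except for part (iii).

We also record the size of $y$. Since $\E\pi^*\le cpe^{-cp}=o(1/c)$, equations
(\ref{frieze}) and (\ref{b}) give
\begin{equation}
y=\ln c-\ln\ln c+O(1)\qquad(c\to\infty). \label{y}
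\end{equation}

\medskip
{\em Long-range frustration}.---We look first inside one state, and then at the
union of the tied states.

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
No edge joins $A_\gamma$ to $U_\gamma$, and every large set that contains $A_\gamma$
belongs to $\gamma$. So the optimal members of $\gamma$ are exactly the sets
$A_\gamma\cup J$, with $J$ a maximum independent set of $G[U_\gamma]$. The choices
in different components are independent, which proves the second assertion.

Consider the event that vertex $1$ starts a path of $\ell$ vertices in $U_\gamma$,
for some state of height at least $-L$. Its probability is at most $c^{\ell-1}$
times the same probability for a prescribed path, conditioned to be present. View
that path as added to $G_{N-\ell}$, each of its vertices having a Poisson number of
further neighbors. The path raises $\alpha_\gamma$ by at most $\lceil\ell/2\rceil$, so
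$\gamma$ had height at least $-L-\lceil\ell/2\rceil$ before. By Lemma~\ref{pure}, a
path vertex can lie in an optimal member only if at most one of its further
neighbors has $x_\gamma(j)=1$.

The heights of $\Pi$ are the integer parts of a Poisson process on $\mathbb R$ with
density proportional to $e^{-y\xi}$. That process has on average $e^{ys}$ points
within distance $s$ of its top. Heights and patterns are independent. So the upper
limit of our probability as $N\to\infty$ is at most
\[
c^{\ell-1}\,e^{y(L+\ell/2+2)}\,\bigl[(1+cp)e^{-cp}\bigr]^\ell
\le e^{y(L+2)}c^{-(1/2-O(\eta))\ell}.
\]
This tends to $0$ as $\ell\to\infty$. A ball of fixed radius in $G$ has size bounded
in probability, and the first assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lrf}]
(i) Suppose that a level of $\Pi$ has mean population $\lambda$. Together with all
higher levels it has mean population $\lambda/(1-e^{-y})$. Summing over levels and
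averaging over $\theta$ gives
\[
\PP(K=k)=\int_0^\infty\frac{\lambda^k}{k!}\,e^{-\lambda/(1-e^{-y})}\,
\frac{d\lambda}{y\lambda}=\frac{(1-e^{-y})^k}{k\,y}.
\]
Apply Theorem~\ref{main}(ii) with $m$ large. For any $j$ of the $K_N$ lowest states,
the fraction of vertices frozen to a common value in all $j$ is $f_j+o(1)$ in
probability. In particular $F_N=f_{K_N}+o(1)$. Since $\E(\pi^+)^2<\E\pi^+$, the
variable $\pi^+$ lies in $(0,1)$ with positive probability. So $f_j$ is strictly
decreasing, and $r_k>0$ for $k\ge2$.

Now impose $\sigma_i=-1$ at a uniformly chosen unfrozen vertex. This discards the
states in which $i$ has status $+$. By Theorem~\ref{main}(iii), the number of
statuses that it changes in the other states is bounded in probability. If $j<K_N$
states remain, then $(f_j-f_{K_N})N+o(N)$ vertices become frozen. If all states
remain, only boundedly many do. Up to $o(N)$ exceptions, the type-I vertices are
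therefore those of status $+$ in some but not all of the lowest states. Their
fraction tends to the numerator of $r_K$ in (\ref{law}).

(ii) Let $\mathcal N_\gamma$ be the number of optimal members of $\gamma$. Attach a
pendant path $i$--$u$--$u'$, with new vertices $u$ and $u'$, at each of $M$
independent uniform vertices $i$. For fixed $M$, the result is within $o(1)$ of
$G_{N+2M}$ in total variation. Each path raises every $\alpha_\gamma$ by one, so the
lowest states stay the same. An optimal set extends over the path in one way if it
contains $i$, and in two ways otherwise.

Take two lowest states $\gamma\ne\gamma'$. The vertices whose statuses in them are
$(+,-)$ have limiting density $\E\pi^+\pi^->0$, and so do those with statuses $(-,+)$.
A path at such a vertex changes $\log_2(\mathcal N_\gamma/\mathcal N_{\gamma'})$ by
$-1$ or $+1$, respectively. Condition on $G$ and on the paths attached elsewhere.
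The logarithm is then a constant plus a sum of independent nondegenerate signs, and
their number diverges in probability with $M$. So the probability that it lies in a
given bounded interval tends to $0$ when $N\to\infty$ and then $M\to\infty$.

Since $K_N$ is bounded in probability, it follows that in $G_N$ all these logarithms
diverge in modulus. Hence one state contains a proportion $1-o(1)$ of the minimal
covers. The uniform measure on its optimal members is a product over the components
of $G[U_\gamma]$. By Theorem~\ref{main}(iii), only $o(N^2)$ pairs of vertices share
a component, which proves the covariance bound. The variance of the overlap is at
most $2N^{-2}\sum_{i,j}|\Cov(\sigma_i,\sigma_j)|$.
\end{proof}

\medskip
{\em Conclusion and discussion}.---For large fixed mean degree, the lowest
macroscopic states of the minimal vertex-cover problem have exactly the law that
the 1RSB cavity theory postulates. The residual long-range frustration found in
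Ref.~\cite{ZMZ} at $c=5$ and $c=10$ has no counterpart in these states. All
long-range frustration comes from exact ties between different states. It is
present with limiting probability $1-(1-e^{-y})/y$, which by (\ref{y}) equals
$1-(1+o_c(1))/\ln c$, and its magnitude varies from sample to sample. Since the
overlap of typical minimal covers is trivial, $R$ detects a breaking of ergodicity
that the zero-temperature overlap misses. Equation (\ref{law}) also gives the
re-weighting parameter a direct meaning, as the only parameter in the distribution
of the number of tied states.

We have not estimated $c_0$, and the theorems say nothing about moderate degrees or
about the maximal $2$-satisfiability problem. It is natural to conjecture that
Theorem~\ref{main}(ii) holds whenever the 1RSB solution is locally stable and the
perturbation-percolation of Ref.~\cite{ZMZ} is subcritical. A proof would need a
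definition of macroscopic states that does not rely on the first-moment overlap gap.

\end{document}
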